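# Exact adaptive rates for Bermudan continuation values under common random numbers

Claude

*Autonomous unpublished manuscript*

Egloff, Kohler and Todorovic showed that $(p,C)$-smooth continuation values of a Bermudan option with bounded payoffs and $d$ bounded state variables can be estimated with squared $L_2$ error of order $(\log n/n)^{2p/(2p+d)}$. We improve the exponent by reusing the random seeds of the simulator. Suppose that $p\ge1$, that the payoffs are Lipschitz, and that a transition simulated with a fixed seed has mean square smoothness $s>0$ in its starting point. Then $n$ simulated transitions yield the rate $n^{-2p/(2p+d-2s)}$ if $s<d/2$ and $s\le p$, the rate $(\log n)^2/n$ if $s=d/2$, and the rate $1/n$ if $s>d/2$. Without the additional assumptions the rate is $n^{-2p/(2p+d)}$. One algorithm attains all these rates, given only an upper bound on $p$ and $s$. We prove matching lower bounds for all algorithms that access the process only through the simulator. For mean square Lipschitz simulators, a variant attains the rate for $s=1$ in $O(n)$ operations. The dimension and the number of exercise dates are fixed.

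**1. Introduction.** The holder of a Bermudan option may exercise it on one of the dates $0,\ldots,T$. If a Markov process $X_0,\ldots,X_T$ describes the risk factors under the pricing measure and $f_t$ is the discounted payoff, the option is worth

$$V_0=\sup_{\tau}\mathbf E f_\tau(X_\tau),\tag{1.1}$$

where $\tau$ ranges over the stopping times. It is optimal to exercise as soon as the payoff reaches the continuation value

$$q_t(x)=\sup_{\tau>t}\mathbf E\{f_\tau(X_\tau)\mid X_t=x\}.\tag{1.2}$$

The functions $q_t$ thus determine the exercise rule and the value of the option in every future state. Regression Monte Carlo methods [8, 17, 21] estimate them from simulated data.

Let $\mu_t$ be the law of $X_t$. Egloff, Kohler and Todorovic [9, Theorem 4.4] assume that the process lives in a $d$-dimensional cube, that the payoffs are bounded, and that the $q_t$ are $(p,C)$-smooth with $p$ below a fixed bound. From samples of size $n$, and without knowing $(p,C)$, their estimate achieves

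$$\mathbf E\int|\hat q_{n,t}-q_t|^2d\mu_t\le const\cdot C^{2d/(2p+d)}\Big(\frac{\log n}{n}\Big)^{2p/(2p+d)}.\tag{1.3}$$

Later work treats other regression estimates [15, 23], or obtains faster rates and lower costs for the price under a margin condition [1, 2]. The exponent in (1.3) is Stone's minimax exponent [18], and a sequential choice of the design does not change it [5]. Two other lines of work avoid this exponent in different problems. Mesh methods [3, 4] require transition densities. Nested multilevel methods [19, 20] estimate a single number $q_t(x)$ at nearly the Monte Carlo rate, but need new simulations for each $x$.

The present paper uses the fact that a simulator can be run from several starting points with the same seed. We determine the best possible rate when this is allowed. If the payoffs are Lipschitz, $p\ge1$, and the simulator has mean square smoothness $s\le p$ with $s<d/2$, then the dimension $d$ in the rate (1.3) is replaced by $d-2s$ and the logarithm disappears. For $s>d/2$ the rate is $1/n$. Under the assumptions of [9] alone, the same algorithm gives (1.3) without the logarithm. As in [9], the estimate adapts to unknown smoothness and the laws $\mu_t$ are arbitrary.

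The closest earlier method is multilevel parametric integration, due to Heinrich and Sindambiwe [12–14]. De Angelis, Giles and Reisinger [7] extend it to stochastic differential equations with nonsmooth payoffs. We take from this work the telescoping sum over nested grids. For a single date, known smoothness and $s\le1$, our upper bound is essentially the usual multilevel complexity calculation [10]. Three things are added here.

- We interpolate the simulated transition before applying the value function. The kinks created by early exercise then place no limit on the usable smoothness $s$.
- Different smoothness levels call for different simulation designs, and dividing the budget among them would lose logarithmic factors. We choose the design by a pilot run of negligible cost and lose only a constant.
- We prove matching lower bounds for sequential algorithms, including the factor $(\log n)^2$ at $s=d/2$.

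The gain depends on the design: in stochastic kriging, common random numbers were found to worsen prediction [6].

Section 2 fixes the simulation model and Section 3 defines the algorithm. The results are stated in Section 4, applied to examples in Section 5 and proved in Section 6.

**2. Discrete time optimal stopping and simulation with reusable seeds.** After rescaling, the state space is $D=[0,1]^d$ and the payoffs are measurable functions $f_t:D\to[0,1]$. Let $\mathrm{cl}(a)=\min\{1,\max\{0,a\}\}$, and let $\Pi:\mathbb R^d\to D$ apply $\mathrm{cl}$ to each coordinate. Every function $g$ on $D$ is extended to $\mathbb R^d$ by $g(y)=g(\Pi y)$. This preserves bounds and Lipschitz constants.

A *simulator* consists of a random seed $U$ and measurable maps $(x,u)\mapsto\Psi_t(x,u)\in\mathbb R^d$ such that

$$X_{t+1}=\Pi\,\Psi_t(X_t,U_t)\qquad(0\le t<T).$$

Here the $U_t$ are independent copies of $U$, independent of $X_0$. Every Markov process on $D$ has such a representation. The projection allows us to include localized versions of unbounded models. The continuation values and the value functions $v_t$ satisfy, for all $x\in D$,

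$$q_T=0,\qquad v_t=\max(f_t,q_t),\qquad q_t(x)=\mathbf E\,v_{t+1}(\Psi_t(x,U)).\tag{2.1}$$

An *algorithm with budget $n$* knows the payoffs, may randomize, and makes at most $n$ calls. A call returns either a new copy of $X_0$ or the vector $\Psi_t(x,U_{t,i})$. The $U_{t,i}$ are unobserved independent copies of $U$, and the algorithm chooses $(t,x,i)$ in the light of earlier answers. It outputs functions $\hat q_t$ that can be evaluated without further calls. The algorithm of [9] with sample size $n$ makes at least $nT$ calls and uses no seed twice.

We write $\|Y\|_2=(\mathbf E|Y|^2)^{1/2}$ and $a\vee b=\max(a,b)$.

**3. A multilevel Monte Carlo algorithm for optimal stopping.** Fix an integer $M\ge1$ and put $\kappa=(M+1)^d$. For $l\ge0$, partition $D$ into dyadic cells of side $2^{-l}$, and let $G_l\subset D$ be the grid of spacing $2^{-l}/M$. The grids are nested and $|G_l|\le\kappa2^{ld}$. Let $G_l(x)$ consist of the $\kappa$ grid points in the closure of the cell containing $x$. Cellwise tensor product Lagrange interpolation of degree $M$ has the form

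$$I_lg(x)=\sum_{z\in G_l(x)}\lambda_{l,z}(x)g(z),\qquad\sum_z|\lambda_{l,z}(x)|\le\Lambda,$$

where $\Lambda\ge1$ depends only on $d$ and $M$. The interpolant is continuous, agrees with $g$ on $G_l$, and reproduces polynomials of degree at most $M$.

*The estimate for a given design.* Put $m=n/(14\kappa T)$ and $H_n=\lceil\log_2n\rceil$, and let $J_n$ be the largest integer with $2^{J_nd}\le m$. A *design* is a pair $\theta=(J,H)$ in

$$\Theta=\{0,\ldots,J_n\}\times\{0,\ldots,H_n\}.$$

We write $R=J\vee H$ and mostly suppress $\theta$ in the notation. Let $\Psi_{t,l}(\cdot,u)=I_l\Psi_t(\cdot,u)$, and define

$$A_{t,l}g(x,u)=I_{l\vee H}\big[g(\Psi_{t,l}(\cdot,u))\big](x),\qquad\Delta_{t,l}=A_{t,l}-A_{t,l-1},$$

with $A_{t,-1}=0$. The whole function $\Delta_{t,l}g(\cdot,u)$ is determined by calls at the points of $G_l$ with the single seed $u$. Since $\Psi_{t,l}=\Psi_t$ on $G_l$,

$$A_{t,l}g(\cdot,u)=I_l[g(\Psi_t(\cdot,u))]\qquad(l\ge H).\tag{3.1}$$

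For $0\le l\le J$ put

$$\alpha_l=\frac1{(l+1)^2}+\frac1{(J-l+1)^2}+\frac1{J+1},\qquad N_l=\lceil m\alpha_l2^{-ld}\rceil.$$

The three terms of $\alpha_l$ serve the cases $s>d/2$, $s<d/2$ and $s=d/2$, respectively. With independent seeds $U_{t,l,i}$, set

$$\mathcal M_tg(x)=\sum_{l=0}^J\frac1{N_l}\sum_{i=1}^{N_l}\Delta_{t,l}g(x,U_{t,l,i}),$$

and define recursively

$$\hat q^\theta_T=0,\qquad\hat q_t^\theta=\mathrm{cl}\big(\mathcal M_t\max(f_{t+1},\hat q_{t+1}^\theta)\big).\tag{3.2}$$

Since $\sum_l\alpha_l\le5$ and $\sum_{l\le J}2^{ld}\le2m$, this takes at most $7\kappa mT=n/2$ calls. Also,

$$\sum_{l=0}^J\frac1{N_l}\le\sum_{l=0}^J(J-l+1)^22^{-(J-l)d}\le12.\tag{3.3}$$

*An error criterion.* The error created at date $t$ is measured by

$$\begin{aligned}\rho_t(x)={}&|q_t(x)-I_Rq_t(x)|^2+\|(A_{t,R}-A_{t,J})v_{t+1}(x,U)\|_2^2\\&+\sum_{l=0}^J\frac1{N_l}\|\Delta_{t,l}v_{t+1}(x,U)\|_2^2.\end{aligned}\tag{3.4}$$

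The recursion (3.2) evaluates $\hat q^\theta_{t+1}$ at points whose law may be singular with respect to $\mu_{t+1}$. An auxiliary Markov kernel $Q_t$ keeps track of these points. Let

$$\omega_l=1_{\{l=J\}}+\frac2{N_l}+\frac2{N_{l+1}}\qquad(0\le l\le J),$$

where $1/N_{J+1}=0$. To draw from $Q_t(x,\cdot)$, choose $l$ with probability proportional to $\omega_l$, choose $z$ uniformly from $G_{l\vee H}(x)$, and return $\Pi\Psi_{t,l}(z,U)$ with a new seed. This takes $\kappa$ calls. Put $\nu_{t,t}=\mu_t$, $\nu_{t,r}=\mu_tQ_t\cdots Q_{r-1}$, and

$$B(\theta)=\sum_{0\le t\le r<T}\int\rho_r\,d\nu_{t,r}.\tag{3.5}$$

Lemma 6.1 shows that $B(\theta)$ controls the risk of (3.2). The pilot run estimates $B(\theta)$ without computing $\hat q^\theta$.

*Point estimates.* We use a nested multilevel scheme of the kind studied in [19, 20]. For $k\ge0$ let $\tilde q_T^k=0$ and $\tilde v_t^k=\max(f_t,\tilde q_t^k)$, and let $\tilde v_t^{-1}=0$. For $t<T$ define

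$$\tilde q_t^k(x)=\mathrm{cl}\Big(\sum_{j=0}^k4^{j-k}\sum_{i=1}^{4^{k-j}}\big[\tilde v_{t+1}^j(Y_{j,i})-\tilde v_{t+1}^{j-1}(Y_{j,i})\big]\Big).\tag{3.6}$$

The $Y_{j,i}$ are independent copies of $\Pi\Psi_t(x,U)$, and every recursive evaluation uses new seeds.

For $1/n\le\delta\le1$, let $k$ be the smallest nonnegative integer with $(4\sqrt{k+1})^T2^{-k}\le\delta/2$. The *$\delta$-estimate* of $q_t(x)$ is the median of $2\lceil8\log n\rceil+1$ independent copies of $\tilde q_t^k(x)$. Its maximum with $f_t(x)$ is the $\delta$-estimate of $v_t(x)$.

*The choice of the design.* Let $X'\sim\nu_{t,r}$ be independent of $U$. By (3.4) and (3.5),

$$B(\theta)=4\Lambda^2\sum_\xi a_\xi\,\mathbf E\xi^2.\tag{3.7}$$

The sum has at most $T^2(J+3)$ terms, the weights $a_\xi\in(0,1]$ are known, and each $2\Lambda\xi$ is one of

$$q_r(X')-I_Rq_r(X'),\qquad(A_{r,R}-A_{r,J})v_{r+1}(X',U),\qquad\Delta_{r,l}v_{r+1}(X',U).$$

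So $\xi$ is a linear combination of at most $2\kappa$ values of $q_r$ or $v_{r+1}$, with coefficients of total absolute value at most one. In particular $|\xi|\le1$. The points and the coefficients can be simulated with a number of calls bounded in terms of $d,T,M$. A *$\delta$-copy* of $\xi$ is obtained by simulating them and replacing each function value by its $\delta$-estimate.

Put

$$\eta=\frac{(\log n)^{2T+7}}n,\qquad\zeta=\eta\log n,\qquad n_j=\Big\lceil\frac{16\log n}{4^j\eta}\Big\rceil,$$

and let $j_n$ be the smallest integer with $4^{-j_n}\le\eta$. With independent $2^{-j-1}$-copies $\xi_{j,i}$ of $\xi$, set

$$S_\xi=\sum_{j=0}^{j_n}\frac{4^{-j}}{n_j}\sum_{i=1}^{n_j}1_{\{|\xi_{j,i}|>2^{-j}\}}.\tag{3.8}$$

Many crude copies detect rare large values of $\xi$, and a few accurate copies detect frequent small ones. This allocation is a form of Levin's work investment strategy [11].

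Let $\hat B(\theta)$ be (3.7) with $S_\xi$ in place of $\mathbf E\xi^2$. With the default design $\theta^*=(J_n,H_n)$, choose

$$\hat\theta\in\arg\min_{\theta\in\Theta}\big\{\hat B(\theta)+\zeta1_{\{\theta\ne\theta^*\}}\big\}.\tag{3.9}$$

The final estimate $\hat q_{n,t}=\hat q_t^{\hat\theta}$ is computed from new seeds. The *restricted algorithm* is the same, except that $\Theta$ contains only the designs $(J,0)$ and $\theta^*=(J_n,0)$.

By Lemma 6.4 there is $n_0=n_0(d,T,M)$ such that, for $n\ge n_0$, the pilot run takes at most $n/2$ calls, $m\ge1$ and $16/n^2\le\eta<1$. For $n<n_0$ we output zero. Both algorithms therefore have budget $n$.

**4. Main theoretical results.** We need one notion of smoothness for the continuation values and one for the simulator.

DEFINITION 4.1. Let $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. A function on $D$, real or Hilbert space valued, is *$(p,C)$-smooth* if it is $k$ times continuously differentiable and its partial derivatives of order $k$ are $\beta$-Hölder with constant $C$.

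DEFINITION 4.2. Let $s>0$. The simulator is *$(s,K)$-regular* if the following holds for every $t<T$ and every closed axis-parallel cube $D'\subseteq D$, of side $h$ say. There is a polynomial $P$ of total degree at most $\lfloor s\rfloor$, whose coefficients are square integrable $\mathbb R^d$-valued functions of $U$, such that

$$\|\Psi_t(x,U)-P(x)\|_2\le Kh^s\qquad(x\in D').$$

By Taylor's formula this holds, with a constant multiple of $K$, if $x\mapsto\Psi_t(x,U)$ is $(s,K)$-smooth as a map into $L_2$. For integer $s$, regularity is a slightly weaker condition, of Zygmund type.

Fix $C,K>0$. For $p>0$, let $\mathcal C(p,0)$ be the class of all models of Section 2 in which $q_0,\ldots,q_{T-1}$ are $(p,C)$-smooth. These are the assumptions of [9]. For $p\ge1$ and $s>0$, let $\mathcal C(p,s)$ be the subclass with $K$-Lipschitz payoffs and an $(s,K)$-regular simulator. We call all these pairs $(p,s)$ *admissible*. With $\bar p=p\vee s$, define

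$$r_n(p,s)=\begin{cases}n^{-2\bar p/(2\bar p+d-2s)},&s<d/2,\\(\log n)^2/n,&s=d/2,\\1/n,&s>d/2.\end{cases}$$

THEOREM 4.3. *Let $(p,s)$ be admissible with $p,s\le M$. For every model in $\mathcal C(p,s)$, every $t<T$ and every $n\ge2$,*

$$\mathbf E\int|\hat q_{n,t}-q_t|^2d\mu_t\le c\,r_n(p,s),\tag{4.1}$$

*where $c$ depends only on $d,T,M,p,s,C,K$. If $s=0$ and $C\ge1$, one can take $c=c'C^{2d/(2p+d)}$ with $c'$ depending only on $d,T,M,p$.*

This theorem counts calls of the simulator. For large $H$, computing (3.2) takes more than linear time, although $O(n^{d+1})$ operations suffice. The next result also bounds the running time. A call, a payoff evaluation, a uniform random draw and an arithmetic operation (including comparison and rounding) each count as one operation.

THEOREM 4.4. *The restricted algorithm takes $O(n)$ operations, and its estimates can be evaluated at any point in $O(1)$ operations. Let $p\le M$. The restricted algorithm satisfies (4.1) with $s=0$ on $\mathcal C(p,0)$. For $0<s\le1\le p$, it satisfies (4.1) for every model in $\mathcal C(p,0)$ with $K$-Lipschitz payoffs and*

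$$\|\Psi_t(x,U)-\Psi_t(y,U)\|_2\le K|x-y|^s\qquad(x,y\in D,\ t<T).\tag{4.2}$$

Our last theorem shows that (4.1) is sharp.

THEOREM 4.5. *Let $(p,s)$ be admissible and $t<T$. There is $c>0$ such that the following statements hold for all sufficiently large $n$ and every algorithm with budget $n$.*

(a) *The supremum of $\mathbf E\int|\hat q_t-q_t|^2d\mu_t$ over $\mathcal C(p,s)$ is at least $c\,r_n(p,s)$.*

(b) *If the algorithm uses no seed twice, this supremum is at least $c\,n^{-2\bar p/(2\bar p+d)}$.*

(c) *If the Lipschitz condition on the payoffs is removed from the class, the supremum is at least $c\,n^{-2p/(2p+d)}$.*

REMARK 4.6. For $s\le p$, none of the three ingredients of the improved exponent can simply be dropped. Stone's exponent returns without regularity of the simulator, by (a) with $s=0$. It returns without reuse of seeds, by (b), and without regularity of the payoffs, by (c).

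REMARK 4.7. The case $s=0$ needs only independent restarts, as in [9]. Our algorithms reuse a seed only at points of the countable set $\bigcup_lG_l$. Enlarge the seed so that it has an independent component for each of these points and one more for all other points. This gives a simulator of the same process, and our calls to it can be answered by independent transitions.

REMARK 4.8. Apply the rule $\hat\tau=\min\{t:\hat q_{n,t}(X_t)\le f_t(X_t)\}$ to an independent path. By (2.1) and optional stopping,

$$V_0-\mathbf Ef_{\hat\tau}(X_{\hat\tau})=\mathbf E\Big\{\sum_{t<\hat\tau}(f_t-q_t)^+(X_t)+(q_{\hat\tau}-f_{\hat\tau})^+(X_{\hat\tau})\Big\}.$$

The term belonging to date $t$ is at most $|\hat q_{n,t}-q_t|(X_t)$. Under the assumptions of Theorem 4.3, the rule therefore loses at most a constant times $\sqrt{r_n(p,s)}$.

REMARK 4.9. For $0<s\le1$, the models in the proof of Theorem 4.5(a) can be taken to satisfy (4.2), except when $(d,s)=(2,1)$. In that case we prove that $(\log n)^2/n$ is sharp under Definition 4.2, but not under the stronger condition (4.2).

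**5. Examples.** Let $\Psi_t(x,U)$ be the solution, after one exercise period, of an Itô equation started at $x$ and driven by the Brownian path $U$. A call is one such transition; time discretization is not analysed here. Assume that the payoffs are Lipschitz, as puts, calls, baskets and strangle spreads are.

If the coefficients are Lipschitz, Gronwall's inequality gives (4.2) with $s=1$. By (2.1) and induction, the $q_t$ are then Lipschitz, so $p\ge1$ is automatic. Theorem 4.4 gives, in linear time, the rates $1/n$ for $d=1$, $(\log n)^2/n$ for $d=2$, and $n^{-2p/(2p+d-2)}$ for $d\ge3$.

If the coefficients have bounded derivatives of orders $1,\ldots,k+1$, the solution is $k$ times continuously differentiable in mean square with respect to $x$ [16, Section 2.8]. The simulator is then $(k,K)$-regular for some $K$. For $d/2<k\le M$, Theorem 4.3 gives the rate $1/n$, with no ellipticity assumption.

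For three assets, as in the basket example of [9], and $p=2$, the rates are as follows.

| Result | Simulator | Squared $L_2$ error |
|---|---|---|
| [9, Theorem 4.4] | arbitrary | $(\log n/n)^{4/7}$ |
| Theorem 4.4 | arbitrary | $n^{-4/7}$ |
| Theorem 4.4 | mean square Lipschitz | $n^{-4/5}$ |
| Theorem 4.3 | $(2,K)$-regular | $n^{-1}$ |

These are asymptotic comparisons. Our constants and $n_0$ grow quickly with $d$ and $T$, and we make no claim about performance at practical sample sizes.

**6. Proofs.** The letter $c$ denotes constants that may change from line to line. In Lemmas 6.1–6.4 they depend only on $d,T,M$. These four lemmas need no smoothness and hold for both algorithms.

LEMMA 6.1. *For every design $\theta$ and every $t<T$,*

$$\mathbf E\int|\hat q_t^\theta-q_t|^2d\mu_t\le cB(\theta).$$

PROOF. For a fixed bounded function $g$, the variable $\mathcal M_tg(x)$ has mean $\mathbf EA_{t,J}g(x,U)$ and variance at most $\sum_lN_l^{-1}\|\Delta_{t,l}g(x,U)\|_2^2$. By (2.1) and (3.1), $\mathbf EA_{t,R}v_{t+1}(x,U)=I_Rq_t(x)$. Hence

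$$\mathbf E|\mathcal M_tv_{t+1}(x)-q_t(x)|^2\le2\rho_t(x).\tag{6.1}$$

Moreover,

$$|A_{t,l}g(x,u)|^2\le\Lambda^2\sum_{z\in G_{l\vee H}(x)}g(\Psi_{t,l}(z,u))^2,$$

and $\sum_l\omega_l\le49$ by (3.3). Therefore

$$\mathbf E|\mathcal M_tg(x)|^2\le\sum_{l=0}^J\omega_l\|A_{t,l}g(x,U)\|_2^2\le49\kappa\Lambda^2\,Q_t(g^2)(x).\tag{6.2}$$

Now take $g=\max(f_{t+1},\hat q_{t+1}^\theta)-v_{t+1}$. This function is independent of the seeds of date $t$, and $|g|\le|\hat q_{t+1}^\theta-q_{t+1}|$. Since $\mathcal M_t$ is linear and $0\le q_t\le1$,

$$|\hat q_t^\theta-q_t|\le|\mathcal M_tv_{t+1}-q_t|+|\mathcal M_tg|.$$

Put $e_t(x)=\mathbf E|\hat q_t^\theta(x)-q_t(x)|^2$. Using (6.1), and (6.2) conditionally on $g$, we get

$$e_t\le4\rho_t+98\kappa\Lambda^2Q_te_{t+1},\qquad e_T=0.$$

Iterate this inequality and integrate with respect to $\mu_t$. □

LEMMA 6.2. *A $\delta$-estimate takes at most $c\delta^{-2}(\log n)^{2T+1}$ operations. Its error exceeds $\delta$ with probability at most $n^{-2}$.*

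PROOF. We show by backward induction that, for all $x$ and $k$,

$$\|\tilde q_t^k(x)-q_t(x)\|_2\le(4\sqrt{k+1})^{T-t}2^{-k},$$

and that $\tilde q_t^k(x)$ takes at most $(3(k+1))^{T-t}4^k$ calls. Both claims are trivial for $t=T$.

For $t<T$ put $a=(4\sqrt{k+1})^{T-t-1}$. The root mean square error of $\tilde v^j_{t+1}(y)$ is at most $a2^{-j}$ for $-1\le j\le k$. So the sum in (3.6) has bias at most $a2^{-k}$ and variance at most

$$\sum_{j=0}^k4^{j-k}(3a2^{-j})^2=9(k+1)a^24^{-k}.$$

This gives the error bound. With $b=(3(k+1))^{T-t-1}$, the number of calls is at most $\sum_{j=0}^k4^{k-j}(1+2b4^j)\le3(k+1)b4^k$. Each call is accompanied by a bounded number of other operations.

The value of $k$ used for a $\delta$-estimate satisfies $k\le c\log n$ and, by minimality, $4^k\le c\delta^{-2}(\log n)^T$. This gives the cost. By Markov's inequality, each copy errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median of at least $16\log n$ copies does so with probability at most $n^{-2}$. □

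LEMMA 6.3. *The statistic $S_\xi$ takes at most $c\eta^{-1}(\log n)^{2T+3}$ operations and satisfies*

$$\mathbf ES_\xi\le6\mathbf E\xi^2+3\kappa n^{-2},\qquad\mathbf P\{\mathbf E\xi^2>32S_\xi+c\eta\}\le n^{-2}.$$

PROOF. For $j\le j_n$ we have $n_j4^j\le c\eta^{-1}\log n$, and $j_n\le c\log n$. The cost bound follows from Lemma 6.2.

By the same lemma, $\xi_{j,i}$ is within $2^{-j-1}$ of an exact copy of $\xi$, except with probability at most $2\kappa n^{-2}$. Thus

$$\mathbf P\{|\xi|\ge2^{1-j}\}-2\kappa n^{-2}\le\mathbf P\{|\xi_{j,i}|>2^{-j}\}\le\mathbf P\{|\xi|>2^{-j-1}\}+2\kappa n^{-2}.$$

For $0\le a\le1$,

$$\sum_{j=0}^{j_n}4^{-j}1_{\{a>2^{-j-1}\}}\le6a^2,\qquad\sum_{j=0}^{j_n}4^{-j}1_{\{a\ge2^{1-j}\}}\ge\frac{a^2-4\eta}{16}.$$

The first inequality sums a geometric series. In the second, either all terms vanish and $a^2<4\eta$, or the first nonzero term exceeds $a^2/16$. It follows that

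$$\frac{\mathbf E\xi^2-4\eta}{16}-3\kappa n^{-2}\le\mathbf ES_\xi\le6\mathbf E\xi^2+3\kappa n^{-2}.\tag{6.3}$$

The summands of (3.8) are independent and lie in $[0,b]$ with $b=\eta/(16\log n)$. Chernoff's bound gives

$$\mathbf P\{S_\xi\le\mathbf ES_\xi/2\}\le\exp(-\mathbf ES_\xi/(8b)),$$

which is at most $n^{-2}$ if $\mathbf ES_\xi\ge\eta$. Whatever the value of $\mathbf ES_\xi$, we therefore have $\mathbf ES_\xi\le2S_\xi+\eta$ with probability at least $1-n^{-2}$. Combine this with (6.3). □

LEMMA 6.4. *The pilot run takes at most $cn/\log n$ operations. For $n\ge n_0$ and $t<T$,*

$$\mathbf E\int|\hat q_{n,t}-q_t|^2d\mu_t\le c\min\Big\{B(\theta^*)+\frac1n,\ \min_{\theta\in\Theta}B(\theta)+\zeta\Big\}.\tag{6.4}$$

PROOF. The pilot run computes at most $c(\log n)^3$ statistics $S_\xi$, so Lemma 6.3 gives the cost. It also gives $\mathbf E\hat B(\theta)\le6B(\theta)+c/n$, and an event $\mathcal E$ of probability at least $1-c/n$ on which

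$$B(\theta)\le c(\hat B(\theta)+\zeta)\qquad\text{for all }\theta\in\Theta.$$

The final run is independent of the pilot run, and its loss is at most one. By Lemma 6.1, the left side of (6.4) is at most $c\,\mathbf E\{B(\hat\theta)1_{\mathcal E}\}+c/n$.

On $\mathcal E$, (3.9) implies $B(\hat\theta)\le c(\hat B(\theta)+2\zeta)$ for every $\theta$. Taking expectations gives the second bound in (6.4).

If $\hat\theta\ne\theta^*$, then $\hat B(\hat\theta)+\zeta\le\hat B(\theta^*)$. So on $\mathcal E$ we always have $B(\hat\theta)\le B(\theta^*)+c\hat B(\theta^*)$. Taking expectations gives the first bound. □

PROOF OF THEOREM 4.3. Since the loss is at most one, we may assume $n\ge n_0$. Taylor's formula and polynomial reproduction give

$$\sup_D|q_t-I_lq_t|\le cC2^{-lp}.\tag{6.5}$$

Put $\mathcal V_J=\sum_{l=0}^J2^{-2ls}/N_l$. Keeping only the second, third or first term of $\alpha_l$, respectively, we find

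$$\mathcal V_J\le\frac1m\sum_{l=0}^J\frac{2^{l(d-2s)}}{\alpha_l}\le\frac cm\begin{cases}2^{J(d-2s)},&s<d/2,\\(J+1)^2,&s=d/2,\\1,&s>d/2.\end{cases}\tag{6.6}$$

Note that $B(\theta)\le T^2\max_t\sup_D\rho_t$, and that $\zeta\le c\,r_n(p,s)$ when $s<d/2$.

First let $s=0$. Choose the largest $J$ with $2^J\le((C\vee1)^2m)^{1/(2p+d)}$ and put

$$b=\frac{((C\vee1)^2m)^{d/(2p+d)}}m.$$

If $J>J_n$, then $b>1$, so $b$ bounds the loss. Otherwise take $\theta=(J,0)$. The middle term of (3.4) vanishes and $|\Delta_{t,l}v_{t+1}|\le2\Lambda$. Hence

$$\rho_t\le c(C^22^{-2Jp}+\mathcal V_J)\le cb,$$

with $c$ independent of $C$. Lemma 6.4 proves both assertions for $s=0$.

Now let $s>0$, so that $p\ge1$. Then $q_t$ is Lipschitz with constant $c(1+C)$. For $p=1$ this is the definition. For $p>1$, the Taylor polynomial of $q_t$ at any point $x$ is bounded on $D$ by $1+cC$, and equivalence of norms on polynomials bounds its gradient $\nabla q_t(x)$. Since the payoffs are Lipschitz, all $v_t$ are Lipschitz with a constant $c$.

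Definition 4.2, applied to the closure of a cell, gives

$$\|\Psi_{t,l}(z,U)-\Psi_t(z,U)\|_2\le(1+\Lambda)K2^{-ls}\qquad(z\in D).$$

Consider a design with $H\ge J$. For $0\le l\le H$, (3.1) shows that

$$(A_{t,l}-A_{t,H})v_{t+1}(\cdot,U)=I_H\big[v_{t+1}(\Psi_{t,l}(\cdot,U))-v_{t+1}(\Psi_t(\cdot,U))\big].$$

By Minkowski's inequality, this has $L_2$ norm at most $c2^{-ls}$ at every point. Together with $|\Delta_{t,0}v_{t+1}|\le\Lambda$ and (6.5), we obtain

$$\sup_D\rho_t\le c\big(2^{-2Hp}+1_{\{H>J\}}2^{-2Js}+\mathcal V_J\big).\tag{6.7}$$

If $s<d/2$ and $s\le p$, let $H=J$ be the largest integer with $2^J\le m^{1/(2p+d-2s)}$. Then $J\le J_n$, because $2p+d-2s\ge d$. By (6.6) and (6.7), $B(\theta)\le c\,n^{-2p/(2p+d-2s)}$. The second bound in (6.4) gives (4.1).

In all remaining cases take $\theta^*$. Since $2^{-2H_np}\le n^{-2}$, (6.7) gives

$$B(\theta^*)\le c\big(n^{-2}+n^{-2s/d}+\mathcal V_{J_n}\big)\le c\,r_n(p,s).$$

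Here we used (6.6) and the identity $r_n(p,s)=n^{-2s/d}$ for $p<s<d/2$. The first bound in (6.4) completes the proof. □

PROOF OF THEOREM 4.4. For $H=0$, (3.1) gives

$$\mathcal M_tg=\sum_{l=0}^J(I_l-I_{l-1})\bar g_l,\qquad\bar g_l(z)=\frac1{N_l}\sum_{i=1}^{N_l}g(\Psi_t(z,U_{t,l,i}))\quad(z\in G_l),$$

where $I_{-1}=0$. Suppose that $g$ can be evaluated in $O(1)$ operations. Then all the averages take $O(n)$ operations. The $l$th partial sum equals its own interpolant on $G_l$, so the partial sums can be tabulated successively in $O(\sum_l|G_l|)=O(n)$ operations. The last table allows evaluation of $\mathcal M_tg$ in $O(1)$ operations. Backward induction and Lemma 6.4 give the assertions on cost.

The proof of Theorem 4.3 for $s=0$ used only designs $(J,0)$. Let $s>0$ and assume (4.2). The interpolation weights sum to one and $v_{t+1}$ is Lipschitz, so

$$\|A_{t,l}v_{t+1}(x,U)-v_{t+1}(\Psi_t(x,U))\|_2\le c2^{-ls}.$$

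Hence $\rho_t\le c(2^{-2Jp}+\mathcal V_J)$. For $s<d/2$, take the largest $J$ with $2^J\le m^{1/(2p+d-2s)}$. For $s\ge d/2$, take the default design and note that $2^{-2J_np}\le c/n$, because $p\ge s\ge d/2$. In both cases (6.4) and (6.6) give (4.1). □

For the lower bounds we use a sequential form of Assouad's argument [22, Chapter 2].

LEMMA 6.5. *Let $D$ be partitioned into $N$ cells. Consider models indexed by $\sigma\in\{-1,1\}^N$, with common payoffs and with $\mu_t$ uniform. Assume the following.*

(i) *On cell $j$, the function $q_t$ depends only on $\sigma_j$, and its two versions have squared $L_2$ distance at least $d_0/N$.*

(ii) *Each call can be answered from earlier draws, randomness independent of $\sigma$, and at most one new draw. Given the past, the law of this draw depends on only one coordinate of $\sigma$, which is determined by the call. The Kullback–Leibler divergences between its two versions are at most $\gamma$.*

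*If $2n\gamma\le N$, every algorithm with budget $n$ has risk at least $d_0/8$ in one of the models.*

PROOF. Let $P_\sigma$ be the joint law of the draws and the auxiliary randomness, and let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. The chain rule gives $\sum_j\mathrm{KL}(P_\sigma,P_{\sigma^j})\le n\gamma$. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_j\mathrm{TV}(P_\sigma,P_{\sigma^j})\le\sqrt{\frac{n\gamma}{2N}}\le\frac12.$$

On cell $j$, the losses of any function against the two versions of $q_t$ sum to at least $d_0/(2N)$. So the risks on that cell under $\sigma$ and $\sigma^j$ sum to at least $\frac{d_0}{2N}(1-\mathrm{TV}(P_\sigma,P_{\sigma^j}))$. Sum over $j$ and average over $\sigma$. □

PROOF OF THEOREM 4.5. All our models have the following form. The variable $X_0$ is uniform on $D$. For $r\ne t$, $\Psi_r(x,U)$ is a uniform point of $D$ that does not depend on $x$. All payoffs vanish except $f_{t+1}(y)=\varphi(y^{(1)})$, and

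$$\Psi_t(x,U)=\big(\tfrac12+Y(x),0,\ldots,0\big)$$

for a random function $Y$ determined by the seed. Then $\mu_t$ is uniform, $q_r$ is constant for $r\ne t$, and

$$q_t(x)=\mathbf E\,\varphi\big(\mathrm{cl}(\tfrac12+Y(x))\big).$$

Only calls of $\Psi_t$ carry information. Below, $\epsilon\in(0,1/2]$ is a sufficiently small constant that does not depend on $n$.

Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$. For $1/h\in\mathbb N$, divide $D$ into $N=h^{-d}$ cubes with lower corners $x_j$, and put $\psi_j(x)=\psi((x-x_j)/h)$.

We use the following scaling fact. Let $a=k+\beta$ as in Definition 4.1. A real or Hilbert space valued function whose derivatives of order $i$ are bounded by $bh^{a-i}$ for $i=k,k+1$ is $(a,cb)$-smooth. This holds because $\min(h^\beta,h^{\beta-1}u)\le u^\beta$ for $u\ge0$.

For a standard normal $Z$, we also need $\Gamma_w(a)=\mathbf E\,\mathrm{cl}(\frac12+a+wZ)$. Its derivative is $\mathbf P\{|a+wZ|<1/2\}$. Uniformly for $w$ in a compact subset of $(0,\infty)$, each derivative of $\Gamma_w$ is bounded, and $\Gamma_w'\ge c>0$ on $[-1,1]$.

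*Part* (a) *for $s\ne d/2$.* Let the seed contain independent signs $\xi_j$ with $\mathbf E\xi_j=\delta\sigma_j$, where $0<\delta\le h^{\bar p-s}/2$. Take

$$Y=\epsilon h^s\sum_j\xi_j\psi_j,\qquad\varphi(y)=\epsilon y.$$

Then $q_t=\epsilon/2+\epsilon^2\delta h^s\sum_j\sigma_j\psi_j$. By the scaling fact, these models belong to $\mathcal C(p,s)$.

A call in cell $j$ can be answered by revealing the sign $\xi_j$ of the chosen seed. Lemma 6.5 applies with $d_0=c\delta^2h^{2s}$ and $\gamma=4\delta^2$, since

$$\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2\qquad(0<\delta\le1/2).$$

For $s<d/2$, take $\delta=h^{\bar p-s}/2$ and $1/h=\lceil(2n)^{1/(2\bar p+d-2s)}\rceil$. For $s>d/2$, take $h=1$ and $\delta=(8n)^{-1/2}$. In both cases $2n\gamma\le N$ and $d_0\ge c\,r_n(p,s)$.

*Part* (a) *for $s=d/2$.* Put $\ell=\lfloor\bar p\rfloor+1$ and $F=\lfloor n^{1/(4(d+\ell))}\rfloor$. Let $\phi_j$ enumerate the functions $\cos(2\pi k\cdot x)$ and $\sin(2\pi k\cdot x)$ with $k\in\{1,\ldots,F\}^d$. They are orthogonal on $D$ with squared norm $1/2$, and their number is $N=2F^d\le2n^{1/4}$. Give both functions of frequency $k$ the weight $a_j=|k|^{-d}$. Then

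$$\sum_ja_j\ge c\log n.\tag{6.8}$$

Let the seed contain independent standard normal variables $Z_j$. For $\vartheta\in\mathbb R^N$ put

$$Y=b_\vartheta+W,\qquad b_\vartheta=\epsilon\sum_ja_j\vartheta_j\phi_j,\qquad W=\epsilon\sum_ja_jZ_j\phi_j.$$

Call $\vartheta$ *good* if $\max_j|\vartheta_j|\le n^{-1/4}$. We first check that good parameters give models in the class.

On a cube of side $h$, replace each $\phi_j$ with $|k|\le1/h$ by its Taylor polynomial of degree $\lfloor s\rfloor$, and replace the others by zero. The resulting polynomial approximates $W(x)$ with mean square error at most

$$c\epsilon^2\sum_k|k|^{-2d}\min(1,|k|h)^{2\lfloor s\rfloor+2}\le c\epsilon^2h^d=c\epsilon^2h^{2s},$$

because $2\lfloor s\rfloor+2>d$. For good $\vartheta$, the derivatives of $b_\vartheta$ of orders $0,\ldots,\ell$ are bounded by $c\epsilon n^{-1/4}F^{d+\ell}\le c\epsilon$. So for small $\epsilon$ the simulator is $(s,K)$-regular and $|b_\vartheta|\le1$.

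The variance $w^2=\epsilon^2\sum_k|k|^{-2d}$ of $W(x)$ does not depend on $x$, and it is bounded above and below uniformly in $n$. With $\varphi(y)=\epsilon'y$ we have $q_t=\epsilon'\Gamma_w(b_\vartheta)$. For a small constant $\epsilon'>0$, the model lies in $\mathcal C(p,s)$.

Given $\hat q_t$, let $\hat b(x)$ minimize $|\epsilon'\Gamma_w(a)-\hat q_t(x)|$ over $a\in[-1,1]$. The lower bound on $\Gamma_w'$ gives, for good $\vartheta$,

$$|\hat b-b_\vartheta|\le c|\hat q_t-q_t|.\tag{6.9}$$

Now let the $\vartheta_j$ be independent $N(0,n^{-2/3})$ variables. A call with seed $i$ reveals a known linear functional of $\vartheta+Z^{(i)}$, where $Z^{(i)}$ is the Gaussian vector of that seed. Orthogonalize its coefficient vector against those of the earlier calls with the same seed. If nothing remains, the call is redundant. Otherwise, given the past, it is equivalent to observing $\langle u,\vartheta+Z^{(i)}\rangle$ for a unit vector $u$ orthogonal to those earlier vectors.

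By induction over the calls, the unobserved components of the $Z^{(i)}$ remain independent standard Gaussian given $\vartheta$ and the past. The new observation is therefore conditionally $N(\langle u,\vartheta\rangle,1)$. Consequently the posterior law of $\vartheta$ is Gaussian, and its covariance $\Sigma$ satisfies

$$\Sigma^{-1}=n^{2/3}\,\mathrm{Id}+\sum uu^{\top},\qquad\operatorname{tr}\Sigma^{-1}\le Nn^{2/3}+n\le3n,$$

where the sum runs over the nonredundant calls. Since $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}$, the Cauchy–Schwarz inequality and (6.8) yield

$$\mathbf E\int_D|\hat b-b_\vartheta|^2dx\ge\frac{\epsilon^2}2\,\mathbf E\sum_ja_j^2\Sigma_{jj}\ge\frac{\epsilon^2(\sum_ja_j)^2}{6n}\ge c\frac{(\log n)^2}n.\tag{6.10}$$

The parameter fails to be good with probability at most $2N\exp(-n^{1/6}/2)$. The loss in (6.10) is at most $2+\epsilon^2\sum_ja_j^2\vartheta_j^2$, which has a bounded second moment. Parameters that are not good thus contribute $o(1/n)$ to (6.10). By (6.9), some good parameter gives risk at least $c(\log n)^2/n$.

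*Part* (b). Take $Y=\epsilon h^{\bar p}\sum_j\sigma_j\psi_j+Z$ with $Z$ standard normal, and $\varphi(y)=\epsilon y$. Then

$$q_t=\epsilon\,\Gamma_1\Big(\epsilon h^{\bar p}\sum_j\sigma_j\psi_j\Big).$$

By the chain rule, the derivatives of $q_t-\epsilon\Gamma_1(0)$ of each fixed order $i$ are bounded by $c\epsilon h^{\bar p-i}$. The scaling fact, applied to this function and to $Y-Z$, shows that the models belong to $\mathcal C(p,s)$.

If no seed is reused, each call is a new normal draw with variance one. Lemma 6.5 applies with $\gamma=h^{2\bar p}$, $d_0=ch^{2\bar p}$ and $1/h=\lceil(2n)^{1/(2\bar p+d)}\rceil$.

*Part* (c). Let the $\xi_j$ be independent signs with means $\epsilon h^p\sigma_j$, and let $\chi$ be an independent uniform variable on $[-1,1]$. Take

$$Y=\epsilon h^s\sum_j\psi_j\,(\xi_j\psi_j+\chi),\qquad\varphi(y)=\tfrac12\big(1+\operatorname{sign}(y-\tfrac12)\big),$$

with $\operatorname{sign}0=0$. Since $\mathbf E\operatorname{sign}(a+\chi)=a$ for $|a|\le1$,

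$$q_t=\tfrac12+\tfrac12\epsilon h^p\sum_j\sigma_j\psi_j.$$

By the scaling fact, $q_t$ is $(p,C)$-smooth and, if $s>0$, the simulator is $(s,K)$-regular. A call in cell $j$ is answered by $\xi_j$ and $\chi$, and the law of $\chi$ does not depend on $\sigma$. Lemma 6.5 applies with $\gamma=h^{2p}$, $d_0=ch^{2p}$ and $1/h=\lceil(2n)^{1/(2p+d)}\rceil$. □
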